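# Learning and Decision-Making on General Event Spaces: Existence of Optimal Formulations and a Further Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-driven prescriptor returns a decision and an upper bound on its cost. After $T$ samples, the bound may fail with probability about $e^{-a_T}$. Bennouna and Van Parys proved that for $1\ll a_T\ll T$, sample variance penalization (SVP) gives the least conservative bound, provided that the event space is finite, the optimal decision is unique and the competing formulations are smooth. They left the continuous case open. We resolve it for arbitrary event spaces and possibly unbounded losses, comparing all measurable rules whose guarantee withstands local perturbations of the distribution.

An optimal prescriptor exists if and only if some algorithm has regret $o(\sqrt{a_T/T})$ and asymptotically breaks ties by variance. In that case an explicit "anchored" variant of SVP is optimal. Otherwise every feasible rule is strictly dominated. Convex Lipschitz problems admit an optimal prescriptor at every speed and in every dimension, although SVP itself can disappoint with probability tending to one. For a newsvendor with $s$-Hölder policies on $d>2s$ features, $0<s<1$, an optimal prescriptor exists exactly when $a_T\gg T^{1-2s/d}$. The subexponential regime therefore contains a phase transition of its own.

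## 1. Data-Driven Decision Making

Let $\mathcal X$ be a compact metric space of decisions and $\Sigma$ any measurable space. The loss $\ell_x(\xi)=\ell(x,\xi)$ is continuous in $x$ and measurable in $\xi$. Writing $Pf=\int f\,dP$, we wish to approximate
$$c^\star(P)=\min_{x\in\mathcal X}c(x,P),\qquad c(x,P)=P\ell_x,$$
from independent samples $\xi_1,\dots,\xi_T$ of $P$. Their empirical distribution is $\hat P_T$.

Let $L=\max_x|\ell_x|$. The unknown $P$ belongs to a family $\mathcal P$. We assume only that each $P\in\mathcal P$ satisfies $PL^q<\infty$ for some $q>2$, which may depend on $P$. By dominated convergence, $x\mapsto\ell_x$ is continuous into $L^2(P)$. Set
$$\sigma(x,P)=\sqrt{\mathrm{Var}_P(\ell_x)},\qquad \sigma^\star(P)=\min\{\sigma(x,P):c(x,P)=c^\star(P)\}.$$

**Example 1.1 (Convex learning).** The set $\mathcal X$ is a compact convex subset of a separable Hilbert space. The loss is convex in $x$ and has a jointly measurable subgradient $G(x,\xi)$ with $\sup_xP\|G(x,\cdot)\|^2<\infty$ for all $P\in\mathcal P$.

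**Example 1.2 (Newsvendor with features).** A sample $\xi=(z,y)$ consists of a feature $z$ and a demand $y\in[0,1]$. A decision is an ordering policy, the loss is $|x(z)-y|$, and $\mathcal P$ contains all distributions. We consider two versions.

- *Hölder:* $z\in[0,1]^d$, and $\mathcal X$ consists of all $x:[0,1]^d\to[0,1]$ with $|x(z)-x(z')|\le\|z-z'\|_\infty^s$, under the uniform norm. Here $0<s<1$.
- *Categorical:* $z\in\mathbb N$ and $\mathcal X=[0,1]^{\mathbb N}$, under the product topology.

We use the meta-optimization approach of [1, 2] in the subexponential regime. Throughout, the speed $a_T>0$ is nondecreasing, $a_T\to\infty$ and $a_T/T\to0$. We write
$$\varepsilon_T=\sqrt{2a_T/T}.$$
The notation $U_T\le o_P(\varepsilon_T)$ means that $U_T^+/\varepsilon_T\to0$ in probability when the data come from $P$.

### 1.1 Prediction Problems

A *predictor* assigns to each $x$ and $T$ a measurable function $\hat c_T(x)$ of the data.

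**Out-of-Sample Guarantee.** A *local alternative* at $P$ is a sequence $Q_T=(1+\varepsilon_Tg)P$, where $g$ is bounded and measurable with $Pg=0$. For large $T$ it is a distribution with $Q_T\le2P$. A predictor is *feasible* if, for all $x$, all $P\in\mathcal P$ and all local alternatives at $P$,
$$\limsup_{T\to\infty}\frac1{a_T}\log Q_T^T\big(c(x,Q_T)>\hat c_T(x)\big)\le-1.\tag{1}$$

The case $g=0$ is the pointwise guarantee of [1]. On its own, that guarantee permits a Hodges-type improvement. For a bounded loss and any $P_0$, one may report $c(x,P_0)$ whenever the empirical cost is within $\sqrt{\varepsilon_T}$ of it. In [1] such rules are excluded by smoothness assumptions, and here they are excluded by (1). Every distribution-free confidence bound at level $1-e^{-a_T}$ satisfies (1).

**Accuracy.** The order in [1] evaluates a predictor at the true distribution. A nonatomic distribution never occurs as an empirical one, so we compare realized values instead. We *prefer* $\hat c$ to $\hat c'$ if $\hat c_T(x)\le\hat c_T'(x)+o_P(\varepsilon_T)$ for all $x$ and $P\in\mathcal P$.

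**Optimal Prediction.** A feasible predictor is *strongly optimal* if it is preferred to every feasible predictor.

### 1.2 Prescription Problems

A *prescriptor* is a sequence of measurable maps $(\hat x_T,\hat h_T):\Sigma^T\to\mathcal X\times\mathbb R$. We call $\hat h_T$ the *certificate* of the decision $\hat x_T$.

**Out-of-Sample Guarantee.** A prescriptor is *feasible at $P$* if every local alternative at $P$ satisfies
$$\limsup_{T\to\infty}\frac1{a_T}\log Q_T^T\big(c(\hat x_T,Q_T)>\hat h_T\big)\le-1.\tag{2}$$
It is *feasible* if it is feasible at every $P\in\mathcal P$.

**Accuracy.** We prefer $(\hat x,\hat h)$ to $(\hat x',\hat h')$ if $\hat h_T\le\hat h'_T+o_P(\varepsilon_T)$ for all $P\in\mathcal P$. The preference is *strict* if the reverse preference fails.

**Optimal Prescription.** A feasible prescriptor is *strongly optimal* if it is preferred to every feasible prescriptor. It is *weakly optimal* if no feasible prescriptor is strictly preferred to it.

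### 1.3 Summary of Results

We first determine the price of certifying a decision. Every feasible prescriptor satisfies
$$\hat h_T\ge c(\hat x_T,P)+\varepsilon_T\sigma(\hat x_T,P)-o_P(\varepsilon_T).\tag{3}$$
Conversely, the output of any learning algorithm can be certified with equality in (3), however much it overfits. It suffices to withhold an arbitrarily small fixed fraction of the data from the algorithm (Propositions 4.1 and 4.2).

This reduces optimal prescription to a condition that involves no tail probabilities.

**Definition 1.3 (Efficient learners).** A *learner* is a sequence of measurable maps $\tilde x_T:\Sigma^T\to\mathcal X$. It is *efficient* if, for every $P\in\mathcal P$,
$$c(\tilde x_T,P)-c^\star(P)=o_P(\varepsilon_T)\quad\text{and}\quad\sigma(\tilde x_T,P)=\sigma^\star(P)+o_P(1).$$
When the optimal decision is unique, the second condition follows from the first.

Our main result, Theorem 4.3, states that a strongly optimal prescriptor exists exactly when an efficient learner does. Otherwise there is not even a weakly optimal one. Table 1 lists the consequences.

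*Table 1. Optimal prescription for $1\ll a_T\ll T$.*

| Problem | Existence | An optimal formulation |
|---|---|---|
| Finite $\Sigma$, ties allowed | Every speed | SVP |
| Rademacher complexity $o(\varepsilon_T)$, positive variances | Yes | SVP |
| Convex learning, any dimension | Every speed | Anchored SVP (SVP can be infeasible) |
| Hölder newsvendor, $d>2s$ | Iff $a_T/T^{1-2s/d}\to\infty$ | Anchored SVP |
| Categorical newsvendor | No speed | None |

The change in definitions loses none of the competitors in [1]. Proposition 4.9 extends our optimal-value lower bound to smooth prescriptors that satisfy only the pointwise guarantee, on any Polish space, under the uniqueness assumption of [1]. The subexponential optimality inequalities of [1] are the special case of finite $\Sigma$.

**Limitations.** Our comparisons are asymptotic and of first order. The anchored prescriptor has a finite-sample guarantee, but we do not claim that it is optimal at a given $T$. We do not revisit the exponential and superexponential regimes.

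## 2. Related Work

### 2.1 Optimal Decision-Making

At exponential speed, Van Parys, Mohajerin Esfahani and Kuhn [2] proved the optimality of Kullback–Leibler robust optimization. Later work covers dependent data [3], uniform guarantees on continuous spaces [4] and regret certificates [5]. Our starting point is the subexponential theory of Bennouna and Van Parys [1], who propose its extension beyond finite $\Sigma$ in their concluding section.

For a *fixed target*, much is already known on general spaces. Ganguly and Sutter [6] construct minimal moderate-deviation intervals for functionals such as $c^\star(P)$. Van Parys and Zwart [7] study heavy tails and deduce from Shao's theorem [8] that SVP satisfies the pointwise guarantee under finite variance. Ming et al. [9] prove and attain the sharp half-width $\varepsilon_T\sigma$ for bounded means. Theorem 3.2 is close to these results and is included for completeness.

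Our contribution concerns the cost of a *data-dependent decision*, for which an optimal bound may fail to exist. Local alternatives are classical in efficiency theory; see [10] for large deviations. Localizing the decision before changing measure is an idea used at exponential speed in [1, 3].

### 2.2 Regularized Formulations and Learning

SVP was introduced as a learning method by Maurer and Pontil [11] and convexified by Duchi and Namkoong [12]. Their guarantees depend on the complexity of the loss class. Proposition 3.1 belongs to the moderate deviation theory of ordinary and self-normalized empirical processes [13, 14].

Our anchored certificate uses a control variate. Bounding a risk through its difference from a reference predictor appears, for example, in [15]. Definition 1.3 concerns distribution-dependent rates, as in universal learning [16], and Theorem 4.6 uses the random-sign method for individual lower rates [17, Chapter 3].

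For convex problems we apply stochastic approximation [18] to an optimized certainty equivalent [19]. Our counterexample to SVP adapts a counterexample to empirical risk minimization from [20].

## 3. Optimal Data-Driven Prediction

The SVP predictor and the Rademacher complexity of the loss class are
$$\hat c_{\mathrm V}(x)=c(x,\hat P_T)+\varepsilon_T\sigma(x,\hat P_T),\qquad R_T(P)=\mathbb E\sup_x\Big|\frac1T\sum_{t=1}^Tr_t\ell_x(\xi_t)\Big|,$$
where the $r_t$ are independent uniform signs.

A family of functions that is continuous in a compact parameter and has an integrable envelope satisfies the uniform law of large numbers [21, Example 19.8]. Applied to $\ell_x$ and $\ell_x^2$, this gives
$$\sup_x|\sigma(x,\hat P_T)-\sigma(x,P)|\to0\quad\text{almost surely}.\tag{4}$$

**Proposition 3.1 (Feasibility).** *Let $PL^2<\infty$. Assume one of the following:*

- *(a) $\min_x\sigma(x,P)>0$ and $R_T(P)=o(\varepsilon_T)$;*
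- *(b) $\mathcal X$ is finite, or $P$ has finite support.*

*Then every local alternative at $P$ satisfies*
$$\limsup_{T\to\infty}\frac1{a_T}\log Q_T^T\big(\exists x:\ c(x,Q_T)>\hat c_{\mathrm V}(x)\big)\le-1.$$

The proof is in Appendix A.

**Theorem 3.2 (Strong optimality).** *The SVP predictor is strongly optimal on every event space and at every subexponential speed.*

We prove the required lower bound for arbitrary prescriptors, since Section 4 needs it in that form.

**Lemma 3.3 (Change of measure).** *Let $Q_T=(1+\varepsilon_Tg)P$ be a local alternative. If $P^T(A_T)$ is bounded away from zero along a subsequence, then along it*
$$Q_T^T(A_T)\ge\exp\big(-a_T(Pg^2+o(1))\big).$$
*The same holds with $P^T$ and $Q_T^T$ exchanged.*

*Proof.* Let $\Lambda_T=\sum_t\log(1+\varepsilon_Tg(\xi_t))$. Since $T\varepsilon_T^2=2a_T$, a Taylor expansion shows that $\Lambda_T$ has mean $-a_T(Pg^2+o(1))$ under $P^T$ and $a_T(Pg^2+o(1))$ under $Q_T^T$. Its variance is $O(a_T)$ under both. For $\delta>0$, Chebyshev's inequality gives
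$$Q_T^T(A_T)=\int_{A_T}e^{\Lambda_T}dP^T\ge e^{-a_T(Pg^2+\delta)}\big(P^T(A_T)-o(1)\big).$$
For the other direction, integrate $e^{-\Lambda_T}$ against $Q_T^T$. ∎

**Proposition 3.4 (Minimal regularization).** *A prescriptor that is feasible at $P$ satisfies (3).*

*Proof.* Otherwise there is an $\eta>0$ such that, along a subsequence, the events
$$\hat h_T<c(\hat x_T,P)+\varepsilon_T\big(\sigma(\hat x_T,P)-3\eta\big)$$
have $P^T$-probability bounded away from zero. The loss class is compact in $L^2(P)$, so finitely many balls of radius $\eta$ cover it. Passing to a further subsequence, we find $x_0$ such that the intersections $A_T$ of these events with $\{\|\ell_{\hat x_T}-\ell_{x_0}\|_{L^2(P)}\le\eta\}$ still have probability bounded away from zero.

Bounded centered functions are dense among centered functions in $L^2(P)$. Hence there is a bounded $g$ with
$$Pg=0,\qquad Pg^2<1,\qquad P(g\ell_{x_0})\ge\sigma(x_0,P)-\eta.$$
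On $A_T$, the Cauchy–Schwarz inequality gives
$$c(\hat x_T,Q_T)-c(\hat x_T,P)=\varepsilon_TP(g\ell_{\hat x_T})\ge\varepsilon_T\big(\sigma(x_0,P)-2\eta\big)\ge\varepsilon_T\big(\sigma(\hat x_T,P)-3\eta\big).$$
Thus $c(\hat x_T,Q_T)>\hat h_T$ on $A_T$. Since $Pg^2<1$, Lemma 3.3 contradicts (2). ∎

*Proof of Theorem 3.2.* Fix $x$. Proposition 3.1(b), applied to $\{x\}$, gives feasibility. By Chebyshev's inequality and (4),
$$\hat c_{\mathrm V}(x)=c(x,P)+\varepsilon_T\sigma(x,P)+o_P(\varepsilon_T).$$
For any feasible predictor $\hat c$, apply Proposition 3.4 to the prescriptor $(x,\hat c_T(x))$. ∎

## 4. Optimal Data-Driven Prescription

### 4.1 The Anchored Prescriptor

Validating a learned decision on $\theta T$ withheld samples requires a penalty of about $\varepsilon_T\sigma/\sqrt\theta$, which exceeds (3). We instead certify a nearby *anchor*, taken from a short fixed list, with all $T$ samples. The withheld samples certify only the difference between the decision and its anchor, and this difference has vanishing variance.

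Fix a learner $\tilde x$, a number $\theta\in(0,1)$ and a dense sequence $x^{(1)},x^{(2)},\dots$ in $\mathcal X$. Put $m=\lfloor\theta T\rfloor$, $n=T-m$ and
$$J_T=\lceil\sqrt{a_T}\rceil,\qquad\beta_T=a_T+\log(2J_T+2),\qquad M_T=\frac1{\varepsilon_T\log(e+1/\varepsilon_T)}.$$
Let $[u]_M$ denote the projection of $u$ onto $[-M,M]$, and set $f_x=[\ell_x]_{M_T}$. For a set $S$ of at least two sample indices, with empirical distribution $\hat P_S$, define
$$U_S(f)=\hat P_Sf+\sqrt{\frac{2\beta_T\mathrm{Var}_{\hat P_S}(f)}{|S|-1}}+\frac{10M_T\beta_T}{|S|-1}.$$

The *anchored SVP prescriptor* returns $\hat x_T=\tilde x_n(\xi_1,\dots,\xi_n)$. Its anchor $x_T^\circ$ is the nearest point to $\hat x_T$ among $x^{(1)},\dots,x^{(J_T)}$, with ties broken by index. Its certificate is
$$\hat h_T=U_{\{1,\dots,T\}}(f_{x_T^\circ})+U_{\{n+1,\dots,T\}}(f_{\hat x_T}-f_{x_T^\circ})+M_T\varepsilon_T^2.\tag{5}$$
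For the finitely many $T$ with $m<2$, the definition is arbitrary.

**Proposition 4.1 (Feasibility).** *If $m\ge2$ and $Q(L-M_T)^+\le M_T\varepsilon_T^2$, then*
$$Q^T\big(c(\hat x_T,Q)>\hat h_T\big)\le e^{-a_T}.$$
*In particular, the anchored prescriptor is feasible for every learner.*

*Proof.* For a fixed $f$ with $|f|\le2M_T$, the empirical Bernstein inequality [11, Theorem 4], rescaled to the range $4M_T$, gives
$$Q^T\big(Qf>U_S(f)\big)\le2e^{-\beta_T}.$$
Apply it to each of the $J_T$ possible anchors. Apply it also to $f_{\hat x_T}-f_{x_T^\circ}$, conditionally on the first $n$ samples. The total failure probability is at most $2(J_T+1)e^{-\beta_T}=e^{-a_T}$. The first claim follows from
$$c(\hat x_T,Q)\le Qf_{x_T^\circ}+Q(f_{\hat x_T}-f_{x_T^\circ})+Q(L-M_T)^+.$$

Since $(L-M)^+\le L^qM^{1-q}$, the hypothesis holds whenever $QL^q\le M_T^q\varepsilon_T^2$. For $q>2$ the right side tends to infinity, while local alternatives satisfy $Q_TL^q\le2PL^q$. ∎

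For a bounded loss, this guarantee holds for all distributions as soon as $M_T\ge\sup|\ell|$.

**Proposition 4.2 (Accuracy).** *For every learner, every $\theta\in(0,1)$ and every $P\in\mathcal P$,*
$$\hat h_T=c(\hat x_T,P)+\varepsilon_T\sigma(\hat x_T,P)+o_P(\varepsilon_T).$$

*Proof.* We have $\beta_T\sim a_T$ and $M_T\varepsilon_T\to0$, so the three deterministic terms in (5) are $o(\varepsilon_T)$. By the preceding proof, so is $\sup_x|Pf_x-c(x,P)|$.

The covering radius of the first $J_T$ anchors tends to zero. By uniform continuity, there are constants $\rho_T\to0$ with $\|\ell_{\hat x_T}-\ell_{x_T^\circ}\|_{L^2(P)}\le\rho_T$.

For the first term of (5),
$$\mathbb E\max_{j\le J_T}\big|(\hat P_T-P)f_{x^{(j)}}\big|^2\le J_TPL^2/T=o(\varepsilon_T^2).$$
Clipping changes each empirical standard deviation by at most $(\hat P_TL^2\mathbf 1_{L>M_T})^{1/2}=o_P(1)$. By (4), the first term therefore equals
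$$Pf_{x_T^\circ}+\varepsilon_T\sigma(\hat x_T,P)+o_P(\varepsilon_T).$$

Given the first $n$ samples, $\Delta=f_{\hat x_T}-f_{x_T^\circ}$ is a fixed function with $P\Delta^2\le\rho_T^2$. On the withheld samples, its mean is $P\Delta+O_P(T^{-1/2})$ and its standard deviation is $o_P(1)$. The second term of (5) is thus $P\Delta+o_P(\varepsilon_T)$. Adding the terms proves the claim. ∎

### 4.2 Existence and Strong Optimality

**Theorem 4.3 (Strong optimality).** *The following statements are equivalent.*

1. *A strongly optimal prescriptor exists.*
2. *A weakly optimal prescriptor exists.*
3. *An efficient learner exists.*

*When they hold, the anchored prescriptor of any efficient learner is strongly optimal for every $\theta\in(0,1)$. A feasible prescriptor is strongly optimal if and only if*
$$\hat h_T=c^\star(P)+\varepsilon_T\sigma^\star(P)+o_P(\varepsilon_T)\qquad\forall P\in\mathcal P.\tag{6}$$

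The proof uses an elementary fact about perturbed minima. When $P$ is fixed, we sometimes omit it from the notation.

**Lemma 4.4.** *Let $w:\mathcal X\to\mathbb R$ be continuous and $w^\star=\min\{w(x):c(x)=c^\star\}$. As $t\downarrow0$,*
$$\min_x\,(c(x)+tw(x))=c^\star+tw^\star+o(t).$$
*If random decisions satisfy $c(x_T)+\varepsilon_Tw(x_T)\le c^\star+\varepsilon_Tw^\star+o_P(\varepsilon_T)$, then $c(x_T)-c^\star=o_P(\varepsilon_T)$ and $w(x_T)=w^\star+o_P(1)$.*

*Proof.* Given $\eta>0$, compactness yields $\delta>0$ such that $w\ge w^\star-\eta$ on $\{c\le c^\star+\delta\}$. As $w$ is bounded, the minimizers of $c+tw$ lie in this set for small $t$. This gives the lower bound in the first claim. The upper bound follows by evaluating at a decision that defines $w^\star$.

Under the second hypothesis, $c(x_T)\to c^\star$ in probability, so $w(x_T)-w^\star\ge-o_P(1)$. Adding the nonnegative term $(c(x_T)-c^\star)/\varepsilon_T$ gives a sum that is at most $o_P(1)$. Both terms therefore tend to zero in probability. ∎

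*Proof of Theorem 4.3.* By Proposition 3.4 and Lemma 4.4, every feasible prescriptor satisfies
$$\hat h_T\ge c^\star(P)+\varepsilon_T\sigma^\star(P)-o_P(\varepsilon_T).\tag{7}$$
Hence feasibility and (6) imply strong optimality.

*3 ⇒ 1.* Anchor an efficient learner. The result is feasible by Proposition 4.1. Since $a_n\le a_T$ and $n\ge(1-\theta)T$, we have $\varepsilon_n\le\varepsilon_T/\sqrt{1-\theta}$. Proposition 4.2 now gives (6).

*1 ⇒ 2.* This follows from the definitions.

*2 ⇒ 3.* Let $(\hat x,\hat h)$ be weakly optimal and fix $P\in\mathcal P$. Choose an optimal decision $x^\star$ with $\sigma(x^\star,P)=\sigma^\star(P)$. The anchored prescriptor of the constant learner $x^\star$ is feasible on all of $\mathcal P$, and it satisfies the expansion in (6) at this $P$.

Run both prescriptors and return the pair with the smaller certificate. This rule is feasible by a union bound, because $(\log2)/a_T\to0$. It is preferred to $(\hat x,\hat h)$, and weak optimality forces the reverse preference. Together with (7), this shows that $\hat h$ satisfies (6) at $P$.

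Combining (6) with (3) and applying Lemma 4.4 with $w=\sigma$, we find that $\hat x$ meets both conditions of Definition 1.3 at $P$. Since $P$ was arbitrary, $\hat x$ is efficient. The argument also proves that (6) is necessary. ∎

### 4.3 The Low-Complexity Regime

The *SVP prescriptor* returns a measurable minimizer of $\hat c_{\mathrm V}$ and the minimal value.

**Theorem 4.5 (Strong optimality of SVP).** *If $R_T(P)=o(\varepsilon_T)$ for all $P\in\mathcal P$, a strongly optimal prescriptor exists. If every $P\in\mathcal P$ satisfies (a) or (b) of Proposition 3.1, the SVP prescriptor is strongly optimal.*

*Proof.* In case (b) we have $R_T(P)=O(T^{-1/2})$, so $R_T(P)=o(\varepsilon_T)$ under either hypothesis. Symmetrization gives $\mathbb E\sup_x|(\hat P_T-P)\ell_x|\le2R_T(P)$. With (4), this yields
$$\sup_x\big|\hat c_{\mathrm V}(x)-c(x,P)-\varepsilon_T\sigma(x,P)\big|=o_P(\varepsilon_T).$$
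By Lemma 4.4, the minimizer of $\hat c_{\mathrm V}$ is efficient and the minimal value satisfies (6). Apply Theorem 4.3, using Proposition 3.1 for feasibility in the second claim. ∎

Suppose, for instance, that $|\ell|\le1$ and that the uniform-norm covering numbers of the loss class satisfy $\log N(u)\le Cu^{-p}$. Dudley's chaining bound
$$R_T(P)\lesssim\inf_{0<\delta<1/2}\Big(\delta+T^{-1/2}\int_\delta^1\sqrt{1+\log N(u)}\,du\Big)\tag{8}$$
then gives existence at every speed if $p<2$, for $a_T\gg\log^2T$ if $p=2$, and for $a_T\gg T^{1-2/p}$ if $p>2$.

### 4.4 The High-Complexity Regime

The last threshold is exact for every $p>2$, including its boundary.

**Theorem 4.6 (Phase transition).** *The Hölder newsvendor with $d>2s$ admits a strongly optimal prescriptor if and only if*
$$a_T/T^{1-2s/d}\to\infty.$$
*The categorical newsvendor admits no weakly optimal prescriptor at any subexponential speed.*

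*Proof.* The Hölder ball satisfies $\log N(u)\le Cu^{-d/s}$ [22, Theorem 2.7.1], and so does its loss class. Sufficiency follows from (8) and Theorem 4.5. For the negative claims, it suffices by Theorem 4.3 to show that no learner is efficient.

Fix a feature distribution $\pi$. For $f\in\mathcal X$, let $P_f$ draw $z\sim\pi$ and independently choose $y=f(z)$, $y=0$ or $y=1$ with probabilities $\frac12,\frac14,\frac14$. The last two cases contribute the constant $\frac14$ to the cost, so
$$c(x,P_f)-c^\star(P_f)=\tfrac12\|x-f\|_{L^1(\pi)}.\tag{9}$$

*Hölder features.* Let $\pi$ be uniform. For a dyadic cube $I\subset[0,1]^d$ of side $2^{-k}$, put $\phi_I(z)=2^k\operatorname{dist}_\infty(z,\mathbb R^d\setminus I)$. Then $0\le\phi_I\le\frac12$ and $\int\phi_I=c_d|I|$ for a constant $c_d>0$. With independent uniform signs $\omega_I$, define
$$f_\omega=\frac12+\kappa\sum_{k\ge0}2^{-ks}\sum_{I\text{ of side }2^{-k}}\omega_I\phi_I.$$
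Between points at distance $r$, the $k$th inner sum changes by at most $\min(1,2^kr)$. Since $0<s<1$, we have $\sum_k2^{-ks}\min(1,2^kr)\le C_sr^s$. Hence every $f_\omega$ lies in $\mathcal X$ if $\kappa>0$ is small.

Given $T$, let $k$ be minimal with $2^{kd}\ge2T$. At least half of the cubes of side $2^{-k}$ have no observed feature in their interior. Reverse all their signs. This preserves the conditional law of $\omega$ given the features and the three-way choices. It also leaves the data, and hence the learner's output, unchanged. However, it moves $f_\omega$ by at least $\kappa c_d2^{-ks}$ in $L^1(\pi)$.

By the triangle inequality and (9), the regret is at least
$$\kappa c_d2^{-ks}/4\ge\kappa'T^{-s/d}$$
with probability at least $\frac12$ over $\omega$ and the data, where $\kappa'>0$ is a constant.

If $a_T/T^{1-2s/d}$ does not tend to infinity, then $\varepsilon_T=O(T^{-s/d})$ along a subsequence. The reverse Fatou lemma gives a single $\omega$ such that, along this subsequence,
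$$\limsup_TP_{f_\omega}^T\big(c(\tilde x_T,P_{f_\omega})-c^\star(P_{f_\omega})\ge\kappa'T^{-s/d}\big)\ge\tfrac12.$$
Thus the learner is not efficient.

*Categorical features.* Choose $N_1<N_2<\cdots$ with $\varepsilon_T\le2^{-k-1}$ for $T\ge N_k$, and set
$$\pi=\sum_{k\ge1}2^{-k}\,\mathrm{Unif}\{1,\dots,2N_{k+1}\}.$$
For $N_k\le T<N_{k+1}$, the unobserved categories have mass at least $2^{-k-1}\ge\varepsilon_T$. Take $f_\omega(j)=\frac12+\omega_j/4$. Reversing the signs of the unobserved categories shows that the regret is at least $\varepsilon_T/8$ with probability at least $\frac12$. The reverse Fatou lemma concludes as before. ∎

The transition is not caused by our use of local alternatives. The pointwise guarantee already forces $\hat h_T\ge c(\hat x_T,P)$ with probability tending to one. If $\liminf a_T/T^{1-2s/d}=0$, the proof therefore shows that no rule with that guarantee has even $\hat h_T-c^\star(P)=O_P(\varepsilon_T)$ for all $P$.

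### 4.5 Convex Problems

Under convexity, no complexity condition is needed.

**Theorem 4.7 (Strong optimality under convexity).** *Every problem in Example 1.1 has an efficient learner that makes one pass of stochastic subgradient descent. It therefore admits a strongly optimal prescriptor at every subexponential speed.*

*Proof.* Write $\varepsilon=\varepsilon_T$, and define $\psi$ by $\psi(0)=0$ and $\psi'(u)=[2u]_{1/\varepsilon}$. The map $u\mapsto u+\varepsilon\psi(u)$ is convex with derivative in $[0,2]$. Hence
$$F(x,\mu,\xi)=\ell_x(\xi)+\varepsilon\psi(\ell_x(\xi)-\mu)$$
is convex in $(x,\mu)\in\mathcal X\times\mathbb R$.

Start from a fixed $x_1\in\mathcal X$ and $\mu_1=0$. With $\lambda_t=1+\varepsilon\psi'(\ell_{x_t}(\xi_t)-\mu_t)$, iterate
$$x_{t+1}=\Pi_{\mathcal X}\big(x_t-T^{-1/2}\lambda_tG(x_t,\xi_t)\big),\qquad\mu_{t+1}=\mu_t-T^{-1/2}(1-\lambda_t),$$
where $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. Let $(\tilde x_T,\tilde\mu_T)$ be the average of the first $T$ iterates.

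Fix $P$ and an optimal $x^\star$ with $\sigma(x^\star)=\sigma^\star$. Put $\bar F(x,\mu)=PF(x,\mu,\cdot)$. Expand the squared distance from each iterate to $(x^\star,c^\star)$, sum over $t$, and use convexity. This gives the usual estimate
$$\mathbb E\bar F(\tilde x_T,\tilde\mu_T)-\bar F(x^\star,c^\star)\le\frac{\|x_1-x^\star\|^2+(c^\star)^2+4\sup_xP\|G(x,\cdot)\|^2+1}{2\sqrt T}=o(\varepsilon).$$

Since $\psi(u)\le u^2$, we have $\bar F(x^\star,c^\star)\le c^\star+\varepsilon(\sigma^\star)^2$. With $K=1/(4\varepsilon)$, we also have $\psi(u-\mu)\ge([u]_K-[\mu]_K)^2$. As $PL^2\mathbf 1_{L>K}\to0$, it follows that uniformly in $(x,\mu)$,
$$\bar F(x,\mu)\ge c(x)+\varepsilon\mathrm{Var}_P([\ell_x]_K)=c(x)+\varepsilon\sigma(x)^2-o(\varepsilon).$$
By Lemma 4.4 with $w=\sigma^2$, the nonnegative variable
$$c(\tilde x_T)+\varepsilon\sigma(\tilde x_T)^2-\min_x\big(c(x)+\varepsilon\sigma(x)^2\big)$$
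has expectation $o(\varepsilon)$. Markov's inequality and the second part of that lemma show that $\tilde x$ is efficient. Theorem 4.3 completes the proof. ∎

Ordinary SVP cannot replace the anchored prescriptor in this result.

**Proposition 4.8 (Infeasibility of SVP).** *For every subexponential speed, there are a convex Lipschitz problem with compact $\mathcal X$ and $\Sigma$, and a distribution $P$, under which the SVP prescriptor disappoints with probability tending to one. The loss is jointly continuous, the optimal decision is unique, and $\min_x\sigma(x,P)\ge1$.*

The proof is in Appendix B.1.

### 4.6 Pointwise Guarantees

Call a prescriptor *pointwise feasible at $P$* if (2) holds for $g=0$.

Let $\Sigma$ be Polish and give its distributions the weak topology. Call a sequence of functions $\hat c(x,Q,T)$ *regular* if it is equicontinuous in $(x,Q)$ and has the following differentiability property. For each $(x,P)$, there are uniformly bounded measurable functions $D_T$ such that
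$$\sup_T\big|\hat c(x',Q',T)-\hat c(x',Q,T)-(Q'-Q)D_T\big|=o(\|Q'-Q\|_{\mathrm{TV}})\tag{10}$$
as $(x',Q,Q')\to(x,P,P)$. A *regular prescriptor* returns a minimizer and the minimum of $\hat c(\cdot,\hat P_T,T)$. For finite $\Sigma$, the mean value theorem shows that this class contains the regular prescriptors of [1].

**Proposition 4.9 (Pointwise competitors).**

*(a) Suppose that $P$ has a unique optimal decision. A regular prescriptor that is pointwise feasible at every distribution equivalent to $P$ satisfies (7) at $P$.*

*(b) Let $\Sigma$ be arbitrary and $\ell$ bounded. A prescriptor that is pointwise feasible at every distribution satisfies (3) and (7) outside a set of distributions that is meagre in total variation.*

The proof is in Appendix B.2. Any prescriptor satisfying (6) is at least as accurate as these competitors at the stated distributions.

For finite $\Sigma$, the regular predictors of [1] are uniformly Lipschitz in the distribution, so
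$$\hat h_T=\min_x\hat c(x,P,T)+O_P(T^{-1/2}).$$
Part (a) thus gives $\min_x\hat c(x,P,T)\ge c^\star+\varepsilon_T\sigma^\star-o(\varepsilon_T)$. The corresponding value for SVP is at most $c^\star+\varepsilon_T\sigma^\star$. This recovers optimality in the ratio order of [1]. Their prediction result is the case of a single decision.

**Remark 4.10 (Ties).** Uniqueness is needed in part (a), although Theorem 4.3 does not need it. Let $\xi\in\{-1,1\}$ have mean $\mu$, and take three decisions with losses $\xi,-\xi,\xi$. Predict their costs by $\hat\mu+\varepsilon_T$, $-\hat\mu+\varepsilon_T$ and $0$, where $\hat\mu$ is the sample mean. The first two predictions are safe by Hoeffding's inequality. The third is exact if $\mu=0$, and is selected with exponentially small probability otherwise. This regular prescriptor is pointwise feasible but violates (7) at $\mu=0$.

## 5. Discussion and Generalizations

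On a finite event space, the optimal decision can always be learned at the rate $T^{-1/2}$, which is negligible next to $\varepsilon_T$. This is why a single formulation is optimal throughout the subexponential regime in [1].

On general spaces, the standard deviation penalty remains the exact price of certification, but the learning error need not be negligible. An optimal formulation exists precisely when that error can be made negligible while breaking ties by variance. The convex case shows that this is possible even when minimizing the penalized empirical cost fails.

Two extensions remain open here. Both the lower bound and the anchors use compactness of the loss class in $L^2(P)$, so noncompact classes need different arguments. Dependent data would require substitutes for Lemma 3.3 and for the conditional validation step in Proposition 4.1.

## Appendix A. Omitted Proof of Section 3

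*Proof of Proposition 3.1.* Assume (a) first. Write $Q=Q_T$, $\varepsilon=\varepsilon_T$, $\hat\sigma(x)=\sigma(x,\hat P_T)$, $\sigma_0=\min_x\sigma(x,P)$ and $B=2PL$.

Since $u^2P(L>u)\to0$, we can choose levels $M\to\infty$, depending on $T$, with $M\varepsilon\to0$ and $P(L>M)=o(\varepsilon^2)$. In this proof, $f_x=\ell_x\mathbf 1_{L\le M}$. Fix $\eta\in(0,1)$ and choose $0<\delta\le\sigma_0/2$ with
$$\delta+2(5+B)\delta/\sigma_0\le\eta/2.\tag{11}$$
We establish three estimates. Each fails with $Q^T$-probability at most $\exp(-(1-\eta)^2a_T+o(a_T))$.

**Step 1: $\hat\sigma(x)\ge\sigma(x,P)-\delta$ for all $x$.** Choose a constant $K$ with $PL^2\mathbf 1_{L>K}\le\delta^2/4$, and let
$$W=\sup_x\big|\mathrm{Var}_{\hat P_T}([\ell_x]_K)-\mathrm{Var}_P([\ell_x]_K)\big|.$$
Clipping cannot increase a variance, so $W\le\delta^2/4$ implies the estimate.

Changing one observation changes $W$ by $O(K^2/T)$. Under $P$, the uniform law of large numbers gives $\mathbb EW\to0$. Samples from $P$ and $Q$ can be coupled to differ in $O(\varepsilon T)$ positions on average, so $\mathbb EW\to0$ under $Q$ too. McDiarmid's inequality now shows that $Q^T(W>\delta^2/4)$ decays exponentially in $T$.

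**Step 2: $\hat P_T(L>M)\le\delta^2\varepsilon^2$.** The number $N$ of observations with $L>M$ is binomial with mean $o(a_T)$. For $k=2\delta^2a_T$, the Chernoff bound
$$Q^T(N\ge k)\le(e\,\mathbb EN/k)^k$$
shows that the failure probability is eventually below $e^{-Ca_T}$ for every constant $C$.

**Step 3: $(Q-\hat P_T)f_x\le\varepsilon\big((1-\eta)\sigma(x,P)+3\delta\big)$ for all $x$.** Take a finite $\delta$-net $x_1,\dots,x_J$ of the loss class in $L^2(P)$. We have $\mathrm{Var}_Q(f_{x_j})\to\sigma(x_j,P)^2>0$ and $M\varepsilon\to0$. Bernstein's inequality therefore gives
$$Q^T\big((Q-\hat P_T)f_{x_j}>(1-\eta)\varepsilon\sigma(x_j,P)\big)\le e^{-(1-\eta)^2a_T+o(a_T)}.$$
It remains to prove $Z\le2\delta\varepsilon$ with the required probability, where
$$Z=\sup\big\{(Q-\hat P_T)(f_x-f_{x'}):\|\ell_x-\ell_{x'}\|_{L^2(P)}\le\delta\big\}.$$

By Jensen's inequality, deleting terms chosen independently of the signs cannot increase the expected supremum of a Rademacher sum. With symmetrization, this gives $\mathbb EZ\le4R_T(Q)$.

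Next, $P$ is the equal mixture of $Q$ and $2P-Q$. Among $2T$ draws from this mixture, at least $T$ come from $Q$ with probability at least $\frac12$. Deleting all but $T$ such draws, and then using subadditivity of $TR_T(P)$, yields
$$R_T(Q)\le4R_{2T}(P)\le4R_T(P).$$
Hence $\mathbb EZ=o(\varepsilon)$.

Bousquet's inequality [23] concerns the supremum $Z$ of the empirical means of a countable class of centered functions, bounded by $b$ and with variances at most $v$. It states that, except with probability $e^{-u}$,
$$Z\le\mathbb EZ+\sqrt{2u(v+2b\,\mathbb EZ)/T}+bu/(3T).$$
Continuity lets us restrict our supremum to a countable dense set of pairs. Taking $b=4M$, $v=2\delta^2$ and $u=a_T$ makes the right side $(\sqrt2\delta+o(1))\varepsilon$, as required.

**Conclusion.** Suppose that all three estimates hold, and let $D=c(x,Q)-c(x,\hat P_T)$. By Cauchy–Schwarz and Step 2, for large $T$ and all $x$,
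$$|Q\ell_x\mathbf 1_{L>M}|\le\delta\varepsilon,\qquad|\hat P_T\ell_x\mathbf 1_{L>M}|\le\delta\varepsilon(\hat P_T\ell_x^2)^{1/2}\le\delta\varepsilon\big(\hat\sigma(x)+B+|D|\big).$$
If $D>0$, Steps 1 and 3 give
$$(1-\delta\varepsilon)D\le\varepsilon\big((1-\eta+\delta)\hat\sigma(x)+(5+B)\delta\big)\le(1-\eta/2)\,\varepsilon\hat\sigma(x).$$
The last inequality uses (11) and $\hat\sigma(x)\ge\sigma_0/2$. For large $T$ we obtain $D\le\varepsilon\hat\sigma(x)$ for all $x$. Letting $\eta\downarrow0$ proves case (a).

Now assume (b). Decisions with zero variance almost surely do not disappoint under $Q_T\ll P$. If $\mathcal X$ is finite, the remaining decisions satisfy (a).

If $P$ has finite support $S$, apply (a) to the compact class $\{f\in\mathbb R^S:Pf=0,\ Pf^2=1\}$, whose Rademacher complexity is $O(T^{-1/2})$. Each loss that is nonconstant on $S$ is an increasing affine image of a member of this class, and such maps preserve the SVP inequality. ∎

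## Appendix B. Omitted Proofs of Section 4

### B.1 Proof of Proposition 4.8

Let $\gamma_j=\sup\{\sqrt{\varepsilon_T}:4^T\ge j\}$, which decreases to zero, and let $v_j=2^{-j-3}$. In the Hilbert space of square-summable sequences, the set
$$\mathcal X=\Big\{x\ge0:\sum_{j\ge1}x_j/\gamma_j\le1\Big\}$$
is convex and compact. For $\xi=(b,y)\in\{0,1\}^{\mathbb N}\times\{-1,1\}$, define
$$\ell(x,\xi)=y+H_x(b)-\langle v,x\rangle,\qquad H_x(b)=\|(b_jx_j)_j\|.$$
This loss is jointly continuous, convex in $x$ and $\frac98$-Lipschitz. Let all coordinates of $\xi$ be independent and uniform under $P$. Then $\sigma(x,P)\ge1$, and Jensen's inequality gives $c(x,P)\ge\frac38\|x\|$. Thus $0$ is the unique optimal decision.

Let $p_j=\hat P_T(b_j=1)$ and $J=\min\{j:p_j=0\}$. With probability tending to one,
$$\mathrm{Var}_{\hat P_T}(y)\ge\tfrac14,\qquad J\le4^T,\qquad\sum_{j:p_j>0}v_j/p_j\le\tfrac13.$$
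The first claim is the law of large numbers, and the second fails with probability $(1-2^{-T})^{4^T}$. For the third, the variables $\mathbf 1_{p_j>0}/p_j$ are identically distributed and bounded by $T$, and $p_j<\frac14$ has probability at most $e^{-T/8}$. They therefore converge to $2$ in mean, so the sum converges in mean to $\frac14$.

Work on this event, with $\varepsilon_T\le\frac18$. Since $H_x\ge0$, the empirical covariance of $y$ and $H_x$ is at least $-2\hat P_TH_x$. Cauchy–Schwarz then gives $\sigma(x,\hat P_T)\ge\sigma(0,\hat P_T)-4\hat P_TH_x$. Also $p_jx_j\le\hat P_TH_x$ for each $j$. Consequently,
$$\hat c_{\mathrm V}(x)-\hat c_{\mathrm V}(0)\ge\tfrac12\hat P_TH_x-\langle v,x\rangle\ge-\sum_{j:p_j=0}v_jx_j\ge-v_J\gamma_J.$$
As $v_j\gamma_j$ is strictly decreasing, equality holds throughout exactly at $x=\gamma_Je_J$, where $e_J$ is the $J$th unit vector.

The SVP decision thus has cost at least $\frac38\gamma_J\ge\frac38\sqrt{\varepsilon_T}$. Its certificate is at most $\hat c_{\mathrm V}(0)=O_P(\varepsilon_T)$, so it disappoints with probability tending to one. ∎

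### B.2 Proof of Proposition 4.9

**(a)** Let $x^\star$ be the optimal decision, and let $D_T$ satisfy (10) at $(x^\star,P)$. Suppose that (7) fails. By pointwise feasibility, there are $\eta,p>0$ and a subsequence along which
$$A_T=\big\{c(\hat x_T,P)\le\hat h_T\le c^\star+\varepsilon_T(\sigma^\star-2\eta)\big\}$$
has probability at least $p$. All limits in $T$ below follow this subsequence.

Uniformly on $A_T$, we have $\hat h_T\to c^\star$ and, by uniqueness, $\hat x_T\to x^\star$. Since $\hat P_T\to P$ almost surely, equicontinuity gives $\hat c(x^\star,P,T)\to c^\star$.

Choose a bounded centered $g$ with $Pg^2<1$ and $P(g\ell_{x^\star})\le-\sigma^\star+\eta$. For small fixed $t>0$, let $P_t=(1-tg)P$. Under $P_t$, with probability tending to one,
$$\hat c(x^\star,\hat P_T,T)\ge\hat h_T\ge c^\star(P_t).$$
Equicontinuity and Lemma 4.4, with $w(x)=-P(g\ell_x)$, give
$$\liminf_T\hat c(x^\star,P_t,T)\ge c^\star(P_t)=c^\star-tP(g\ell_{x^\star})+o(t).$$
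On the other hand, (10) gives $\hat c(x^\star,P_t,T)=\hat c(x^\star,P,T)-tP(gD_T)+o(t)$, uniformly in $T$. Letting $T\to\infty$ and then $t\downarrow0$, we obtain
$$\limsup_TP(gD_T)\le-\sigma^\star+\eta.$$

Couple each observation maximally with an observation from $Q_T=(1+\varepsilon_Tg)P$, and mark the second sample by a prime. Then
$$\|\hat P_T'-\hat P_T\|_{\mathrm{TV}}=O_P(\varepsilon_T),\qquad(\hat P_T'-\hat P_T)D_T=\varepsilon_TP(gD_T)+O_P(T^{-1/2}).$$
On $A_T$, condition (10) yields
$$\hat h_T'\le\hat c(\hat x_T,\hat P_T',T)=\hat h_T+\varepsilon_TP(gD_T)+o_P(\varepsilon_T)\le c^\star-\eta\varepsilon_T+o_P(\varepsilon_T).$$
Hence $Q_T^T(\hat h_T<c^\star(P))\ge p/2$ eventually. By Lemma 3.3,
$$P^T\big(\hat h_T<c^\star(P)\big)\ge\exp\big(-a_T(Pg^2+o(1))\big).$$
This event implies disappointment under $P$. Since $Pg^2<1$, we have contradicted pointwise feasibility.

**(b)** For positive integers $k$ and $N$, let
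$$F_{k,N}=\big\{Q:\ Q^T(c(\hat x_T,Q)>\hat h_T)\le e^{-(1-1/k)a_T}\text{ for all }T\ge N\big\}.$$
If $Q_i\to Q$ in total variation, then $Q_i^T\to Q^T$ in total variation for each $T$, and $c(\cdot,Q_i)\to c(\cdot,Q)$ uniformly. The probability of the strict inequality is therefore lower semicontinuous in $Q$, so $F_{k,N}$ is closed. For each $k$, pointwise feasibility shows that the sets $F_{k,N}$ cover all distributions.

The union of the boundaries of these closed sets is meagre. A distribution $P$ outside that union lies, for each $k$, in the interior of some $F_{k,N}$. Every local alternative at $P$ eventually belongs to that set. Letting $k\to\infty$ shows that the prescriptor is feasible at $P$. Proposition 3.4 and Lemma 4.4 now give (3) and (7). ∎
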